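# A Sharp Integral Test for the Global Convergence of Value Iteration in Infinite-Horizon Risk-Sensitive Control of Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In [9], global convergence of the multiplicative value iteration (VI) and relative value iteration (RVI) algorithms is derived from a structural assumption: the running cost, less a relative entropy term, dominates a linear function of the logarithm $\psi$ of the ground state.

We replace the linear function by a concave unbounded function $g(\psi)$ and determine how slowly $g$ may grow. We consider the near-monotone models of [2, 9], whose drift and cost are $O(|x|^\theta)$ and $O(|x|^{2\theta})$ with $\theta<1$. Initial conditions lie between a positive constant and a multiple of the ground state. For $g$ of subpolynomial growth, the VI converges to a positive multiple of the ground state in all such models if and only if $\theta\le 1/3$ or $\int^\infty \frac{ds}{s\,g(s)}<\infty$. Thus, for $\theta>1/3$, growth like $(\log\psi)^{1+\epsilon}$ is enough and growth like $\log\psi$ is not. The RVI converges for every $g$, at rate $t^{-1+o(1)}$ or better. This exponent is optimal when $\theta>1/3$ and $g$ is subpolynomial.

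## 1. Introduction

The optimal value of an infinite-horizon risk-sensitive control problem is the principal eigenvalue $\lambda_*$ of a multiplicative Hamilton–Jacobi–Bellman (HJB) equation. Its eigenfunction $\Psi_*$, the ground state, determines the optimal controls [1]. The VI algorithm approximates $\Psi_*$ by the optimal cost over a horizon $t$, multiplied by $e^{-\lambda_*t}$. The RVI algorithm replaces $\lambda_*$ by a running estimate.

For diffusions, Arapostathis and Borkar [2] proved convergence from initial conditions comparable to $\Psi_*$ when the ground state diffusion is positive recurrent. They also proved global convergence under blanket exponential stability. Under such a stability hypothesis, Anugu and Pang [4] recently obtained an exponential rate for a modified RVI. Hmedi, Arapostathis and Pang [9] dispensed with blanket stability. Adapting a condition from ergodic control [3], they assumed that

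$$\min_{u}c(x,u)-\tfrac12|\sigma^{\mathsf T}(x)\nabla\psi(x)|^2\ \ge\ g(\psi(x))-\theta_0 \tag{1.1}$$

with $g$ linear, where $\psi$ equals $\log\Psi_*$ up to a constant.

We find how far this assumption can be weakened. The deciding condition is

$$\int_1^\infty\frac{ds}{s\,g(s)}<\infty. \tag{1.2}$$

Let $g$ be concave, increasing and unbounded, and let $\theta\le1$ be the growth exponent of the drift. Under (1.1) and the standing assumptions of Sections 2 and 3, and for the initial conditions used in [9], we prove the following.

- If (1.2) holds, or if $\theta\le1/3$, the VI converges to a positive multiple of $\Psi_*$ (Theorem 4.1).
- If $\theta>1/3$ and $g$ is subpolynomial and violates (1.2), there is a planar model in which the VI tends to zero from every bounded initial condition. This occurs even with a unique minimizer in the HJB equation and an exponentially ergodic ground state diffusion (Theorem 6.1).
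- The RVI converges whether or not (1.2) holds (Theorem 5.1).
- For $\theta>1/3$ and subpolynomial $g$, an example attains our bounds for the VI up to constants, and the exponent in our rate for the RVI.

Allowing sublinear $g$ matters for a further reason: when $\theta<1$, condition (1.1) can never hold with a linear $g$ (Corollary 3.1).

Here is the heuristic behind (1.2). With time $t$ to go, the minimizer wants the ground state diffusion to finish where $\psi$ is large. By (1.1), $\psi$ drifts down at speed about $g(\psi)$ or more, so it must first be lifted to a level near $t\,g(t)$. One excursion reaches this level with probability at most of order $1/(t\,g(t))$, and (1.2) is the resulting Borel–Cantelli sum. To attain this bound, $\psi$ must fluctuate strongly on the way up and weakly afterwards, although the control does not act on the noise. We arrange this by making $\psi$ steep inside a thin spiral channel.

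Several tools come from earlier work. Time-dependent barriers built from $\psi$ are used in [3, 9], and our rate function $\ell$ is that of Douc, Fort and Guillin [5]. Lemma 4.5 adapts the weighted oscillation estimates of Hairer and Mattingly [8] and of Porretta [11], who proves them by doubling variables.

### 1.1. Organization of the paper

Section 2 describes the model, and Section 3 discusses the HJB equation and condition (1.1). Sections 4 and 5 treat the VI and the RVI. Section 6 contains the example and the integral test, and Section 7 concludes.

### 1.2. Notation

We write $B_r$ for the open ball of radius $r$ about $0$, and $\operatorname{osc}$ for supremum minus infimum. We set $s\wedge t=\min\{s,t\}$ and $\|f\|_{\Psi_*}=\sup|f|/\Psi_*$. A continuous function is *inf-compact* if it tends to $+\infty$ at infinity. The letters $C$ and $\kappa$ denote positive constants that may change from line to line, and $f\asymp h$ means $\kappa h\le f\le Ch$. A *strip* is a set $[0,T]\times\mathbb R^d$.

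## 2. Model and Assumptions

The state in $\mathbb R^d$ evolves according to

$$dX_t=b(X_t,U_t)\,dt+\sigma(X_t)\,dW_t,$$

where the nonanticipative control $U$ takes values in a compact metric space $\mathbb U$. The objective is to minimize $\limsup_{T\to\infty}\frac1T\log\mathbb E\exp\int_0^Tc(X_t,U_t)\,dt$.

**Assumption 2.1.**

1. The functions $b,c,\sigma$ are continuous, and locally Lipschitz in $x$ uniformly in $u$.
2. The matrix $a=\sigma\sigma^{\mathsf T}$ is bounded and uniformly positive definite.
3. For some $\theta\in[0,1]$, we have $|b(x,u)|\le C(1+|x|^\theta)$ and $1\le c(x,u)\le C(1+|x|^{2\theta})$.

Define

$$\mathcal L^uf=\tfrac12\operatorname{Tr}(a\nabla^2f)+\langle b(\cdot,u),\nabla f\rangle,\qquad \mathcal Gf=\min_{u}\,[\mathcal L^uf+c(\cdot,u)f],$$

$$\lambda_*=\inf\{\lambda:\ \mathcal G\varphi\le\lambda\varphi\text{ a.e. for some positive }\varphi\in W^{2,d}_{\rm loc}(\mathbb R^d)\}.$$

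The following class is the setting of [2, 9].

**Definition 2.1.** A model is *standard with exponent $\theta$* if Assumption 2.1 holds with $\theta<1$, $\lambda_*$ is finite, $\min_uc(\cdot,u)$ is inf-compact, and $\max_u\langle b(x,u),x\rangle^+=o(|x|^{1-\theta})$ as $|x|\to\infty$.

## 3. The HJB equation and the structural assumption

**Assumption 3.1.** There is a positive inf-compact $\Psi_*\in C^2(\mathbb R^d)$ with $\Psi_*(0)=1$ and

$$\mathcal G\Psi_*=\lambda_*\Psi_*. \tag{3.1}$$

By [2, Section 3.1], every standard model satisfies this assumption, its optimal value is $\lambda_*$, and every measurable selector from the minimizer in (3.1) is optimal. We state the assumption separately in order to cover $\theta=1$. Evaluating (3.1) at a minimum of $\Psi_*$ gives $\lambda_*\ge1$.

Let $\psi=\log(\Psi_*/\min\Psi_*)\ge0$. The *ground state diffusion* $X^*$ has diffusion coefficient $\sigma$ and drift $\beta(x,u)=b(x,u)+a(x)\nabla\psi(x)$. We denote its generator by $\widetilde{\mathcal L}^u$, or by $\widetilde{\mathcal L}_v$ under a stationary Markov control $v$. Put

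$$D(x,u)=\widetilde{\mathcal L}^u\psi-\tfrac12|\sigma^{\mathsf T}\nabla\psi|^2+c(x,u)-\lambda_*.$$

A direct calculation gives

$$\Psi_*^{-1}(\mathcal L^u+c-\lambda_*)(\Psi_*f)=\widetilde{\mathcal L}^uf+Df. \tag{3.2}$$

Thus (3.1) says that $\min_uD(x,u)=0$. We fix a measurable $v^*$ with $D(x,v^*(x))=0$.

**Definition 3.1.** A *gauge* is a concave, nondecreasing, unbounded $C^1$ function $g:[0,\infty)\to[1,\infty)$. It is *subpolynomial* if $g(s)=O(s^\epsilon)$ for every $\epsilon>0$.

Every regularly varying gauge that violates (1.2) is subpolynomial. For any gauge, $g(s)/s$ is nonincreasing. Hence $g$ is subadditive and

$$\frac{g(L)}{L}\,(L\wedge s)\le g(s),\qquad L>0,\ s\ge0. \tag{3.3}$$

Define $\ell$, $J$ and $G$ by

$$\ell'=g(\ell),\quad \ell(0)=1,\qquad J(t)=\int_0^t\frac{ds}{\ell(s)}=\int_1^{\ell(t)}\frac{ds}{s\,g(s)},\qquad G(s)=\int_0^s\frac{dy}{g(y)}.$$

Then $\ell(t)\ge1+t$ and $\ell(t)/t\to\infty$, so $J(t)=o(\log t)$. Condition (1.2) means $J(\infty)<\infty$.

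**Assumption 3.2.** Inequality (1.1) holds on $\mathbb R^d$ for a gauge $g$ and a constant $\theta_0\ge0$.

Assumption 4.1 of [9] is the case $g(s)=1+\theta_1s$. With $C_0=\lambda_*+\theta_0$, Assumptions 2.1 and 3.2 give

$$\widetilde{\mathcal L}^u\psi\le D+C_0-g(\psi),\qquad |\nabla\psi|+|\beta|\le C(1+|x|^\theta). \tag{3.4}$$

Assumptions 2.1, 3.1 and 3.2 are in force until the end of Section 5.

**Lemma 3.1.** *If $\theta<1$, then $|x|^{1-\theta}\le C\big(1+G(\psi(x))\big)$.*

*Proof.* Let $B$ be a closed ball outside which $g(\psi)\ge2C_0$, and let $\tau$ be its hitting time by $X^*$ under $v^*$. Since $G$ is concave, (3.4) gives $\widetilde{\mathcal L}_{v^*}G(\psi)\le-\frac12$ outside $B$. Hence $\mathbb E_x\tau\le2G(\psi(x))$.

For $f=(1+|x|^2)^{(1-\theta)/2}$, both $\nabla f$ and $\widetilde{\mathcal L}_{v^*}f$ are bounded, by (3.4). Dynkin's formula yields $f(x)\le\max_Bf+C\,\mathbb E_x\tau$. ∎

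**Corollary 3.1.** *No standard model satisfies (1.1) with a linear gauge.*

*Proof.* By (3.4) we would have $\psi=O(|x|^{1+\theta})$, so $G(\psi(x))=O(\log|x|)$. This contradicts Lemma 3.1. ∎

The linear assumption of [9] should therefore be read with $\theta=1$, as in the linear-quadratic example given there. Sections 4 and 5 include that case.

## 4. The multiplicative VI algorithm

As in [9, Theorem 4.2], initial conditions are taken from

$$\mathcal C=\{\Phi_0\in C^2(\mathbb R^d):\ \inf\Phi_0>0,\ \|\Phi_0\|_{\Psi_*}<\infty\}.$$

The VI algorithm is the Cauchy problem

$$\partial_t\overline\Phi=\mathcal G\overline\Phi-\lambda_*\overline\Phi,\qquad\overline\Phi(0,\cdot)=\Phi_0 .$$

By a solution we mean a positive classical solution, continuous up to $t=0$, for which $w=\overline\Phi/\Psi_*$ is bounded on strips. The finite-horizon value function used in [2, 9] is such a solution. Our results apply to every solution, and constants may depend on $\Phi_0$. By (3.2),

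$$\partial_tw=\min_u\,[\widetilde{\mathcal L}^uw+D(x,u)w]. \tag{4.1}$$

We use a standard minimum principle.

**Lemma 4.1.** *Let $\mathbf a$ be a bounded field of nonnegative definite matrices on $\mathbb R^k$. Let $V$ be continuous and bounded below on $[0,T]\times\mathbb R^k$, of class $C^{1,2}$ for $t>0$, with $V(0,\cdot)\ge0$. Suppose that*

$$\partial_tV\ge\tfrac12\operatorname{Tr}(\mathbf a\nabla^2V)-C(1+|x|)|\nabla V|+CV$$

*wherever $V<0$. Then $V\ge0$.*

*Proof.* For $C'$ large, independently of $\epsilon>0$, the inequality rules out a negative minimum of $e^{-Ct}V+\epsilon e^{C't}(1+|x|^2)$. Let $\epsilon\downarrow0$. ∎

In particular, $\overline\Phi\ge e^{-\lambda_*t}\inf\Phi_0$ and $w\le\|\Phi_0\|_{\Psi_*}$.

The next change of variables turns the multiplicative term $Dw$ in (4.1) into an additive term, which cancels the $D$ in (3.4).

**Lemma 4.2.** *Let $n(t)>0$ be nondecreasing and $C^1$, and put*

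$$\nu=n'/n,\qquad Y=nw,\qquad Z=\log(e^Y-1).$$

*Then $Y\ge Z^+$ and $Z+\psi\ge\log(n\overline\Phi)$, so $Z+\psi$ is bounded below on strips. If $u$ attains the minimum in (4.1) at $(t,x)$, then at that point*

$$\partial_tZ-\widetilde{\mathcal L}^uZ\ge D+\nu Y. \tag{4.2}$$

*Proof.* The first assertions follow from $Y\le e^Y-1\le e^Y$ and $\min\Psi_*\le1$. The function $F(s)=\log(e^s-1)$ is concave, and $F'(s)=(1-e^{-s})^{-1}\ge\max\{1,1/s\}$. Therefore $\partial_tZ-\widetilde{\mathcal L}^uZ\ge F'(Y)(D+\nu)Y\ge D+\nu Y$. ∎

**Lemma 4.3.** *We have $\overline\Phi(t,x)\ge\kappa\,e^{-2C_0J(t)}$ for all $(t,x)$.*

*Proof.* Choose $t_0$ with $g(\ell(t_0))\ge2C_0$, and set

$$L(t)=\ell(t_0+t/2),\qquad n(t)=n_0L(t)\exp\Big(C_0\int_0^t\frac{ds}{L(s)}\Big).$$

Then $\nu=(L'+C_0)/L\le g(L)/L$. Let $V=Z+\psi-L$, with $n_0$ so large that $V(0,\cdot)\ge0$.

Where $V<0$, we have $Y\ge Z^+\ge(L-\psi)^++V$. At such points, (4.2), (3.4) and (3.3) give

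$$\partial_tV-\widetilde{\mathcal L}^uV\ \ge\ g(\psi)-\nu L+\nu(L-\psi)^++\nu V\ =\ g(\psi)-\nu(L\wedge\psi)+\nu V\ \ge\ \nu V.$$

By Lemma 4.1, $V\ge0$. Concavity of $s\mapsto\log(1+se^L)$ now gives $Y\ge\log(1+e^{L-\psi})\ge Le^{-\psi}$. Hence $\overline\Phi\ge(\min\Psi_*)L/n$. Finally, $\int_0^tds/L(s)\le2J(t)$. ∎

We turn to the oscillation of $w$. Let $E(t)=\operatorname{osc}_{B_1}w(t,\cdot)$.

**Lemma 4.4.** *There exist $C$ and $\rho\in(0,1)$ such that, for $t\ge1$,*

$$\operatorname{osc}_{[t-1,t]\times B_1}w\le C\max_{[t-1,t]}E,\qquad \operatorname{osc}_{B_\rho}w(t,\cdot)\le\tfrac18\max_{[t-1,t]}E.$$

*Proof.* Since $\min_uD=0$ and $w>0$, equation (4.1) implies

$$\big|\partial_tw-\tfrac12\operatorname{Tr}(a\nabla^2w)\big|\le C|\nabla w|\quad\text{for }x\in B_1. \tag{4.3}$$

Take $\bar E>\max_{[t-1,t]}E$. For $s\in(t-1,t]$, every maximum point of $w(s,x)-\bar E|x|^2$ on $\overline B_1$ is interior. At such a point, (4.3) gives $\partial_tw<C'\bar E$ for a fixed constant $C'$. Hence $w-\bar E|x|^2-C'\bar Es$ attains its maximum over the cylinder at $s=t-1$. The same argument applies to $-w$, and the first estimate follows.

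By (4.3), $w$ solves a linear uniformly parabolic equation with bounded measurable drift and no zeroth-order term. The Krylov–Safonov Hölder estimate [10] gives $\operatorname{osc}_{B_\rho}w(t,\cdot)\le C\rho^{\kappa}\operatorname{osc}_{[t-1,t]\times B_1}w$. Take $\rho$ small. ∎

**Lemma 4.5.** *There exist $C$ and $0<\delta\le\frac1{2g(1)}$ such that*

$$|w(t,x)-w(t,0)|\le\frac{C(1+\psi(x))}{\ell(\delta t)},\qquad |w(s,0)-w(t,0)|\le\frac{C}{\ell(\delta t)}\quad\text{if }|s-t|\le1 .$$

*Proof.* By homogeneity we may assume $w\le1$.

*Step 1: an auxiliary function.* For $\zeta=(x,y)\in\mathbb R^{2d}$ and $u,u'\in\mathbb U$, let $\mathcal A=\widetilde{\mathcal L}^u_x+\widetilde{\mathcal L}^{u'}_y$ and $\hat g=g(\psi(x))+g(\psi(y))$. Choose $R>1$ so that $\hat g\ge4C_0+2$ for $|\zeta|\ge R$. Put $p_0=(4R^2-|\zeta|^2)^+$ and $p=Mp_0^k$, with $k\ge3$. Then

$$\mathcal Ap\ge Mk\,p_0^{k-2}\big(\kappa(k-1)|\zeta|^2-C\big),$$

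with $\kappa,C$ independent of $k,M,u,u'$. Taking first $k$ and then $M$ large, we obtain

$$\mathcal Ap+\tfrac12\hat g\ge2C_0+1\quad\text{for }|\zeta|\ge\rho . \tag{4.4}$$

*Step 2: the comparison function.* For a large $K\ge4$, set $\delta=1/(2g(K))$ and use Lemma 4.2 with $n(t)=\ell(\delta t)$. Then $\nu=\delta g(n)/n\le\frac12$, so $n(t+1)\le2n(t)$.

We have $n(t)\ge\delta(1+t)$, and $\overline\Phi\ge\kappa/(1+t)$ by Lemma 4.3. Thus $Y\ge\kappa\delta$ on $B_1$. Since $g(K)\le g(1)K$, it follows that

$$Y-Z\le\log(1+1/Y)\le C\log K\quad\text{on }B_1,$$

with $C$ independent of $K$ and $t$. Define

$$V(t,x,y)=K+\psi(x)-Y(t,x)+\psi(y)+Z(t,y)-p(x,y).$$

Suppose that $nE\le2K$ on some interval $[0,T]$. We claim that $V\ge0$ for $t\le T$, provided $K$ exceeds a threshold independent of $T$.

At $t=0$ we have $V\ge K-C\ge0$. Next, $\operatorname{osc}_{B_\rho}Y(t,\cdot)\le K/2$ for $t\le T$. This follows from Lemma 4.4 when $t\ge1$, and from $Y\le2$ when $t\le1$. Hence $V\ge K/2-C\log K-\max p\ge0$ for $|\zeta|<\rho$.

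*Step 3: the differential inequality.* Consider a point where $V<0$, so that $|\zeta|\ge\rho$. Take $u=v^*(x)$, and let $u'$ attain the minimum in (4.1) at $(t,y)$. By (4.1), (4.2) and (3.4),

$$\partial_tV-\mathcal AV\ge\hat g-2C_0+\mathcal Ap-\nu\big(Y(t,x)-Y(t,y)\big).$$

The difference $Y(t,x)-Y(t,y)$ is at most $n$, and also at most $K+\psi(x)+\psi(y)-V$. By (3.3) and subadditivity,

$$\nu\big(Y(t,x)-Y(t,y)\big)\le\delta\big(g(K)+\hat g\big)-\nu V\le\tfrac12+\tfrac12\hat g-\nu V.$$

Together with (4.4), this gives $\partial_tV-\mathcal AV\ge\nu V$. Lemma 4.1 proves the claim.

*Step 4: conclusion.* Since $Z\le Y$, the claim gives

$$n(t)\big(w(t,x)-w(t,y)\big)\le K+\psi(x)+\psi(y),\qquad t\le T. \tag{4.5}$$

For $K>2\max_{\overline B_1}\psi$, this implies $nE<2K$ on $[0,T]$. The function $nE$ is continuous and starts below $2K$, so it never reaches $2K$. Thus (4.5) holds for all $t$, which proves the first estimate. The second follows from Lemma 4.4. ∎

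**Theorem 4.1.** *Grant Assumptions 2.1, 3.1 and 3.2, and let $\Phi_0\in\mathcal C$. Then $\overline\Phi(t,\cdot)\to c_0\Psi_*$ locally uniformly, for some $c_0\ge0$. Moreover:*

*(a) If (1.2) holds, then $c_0>0$ and $|\overline\Phi(t,0)-c_0|\le C\big(J(\infty)-J(\delta t)\big)$.*

*(b) If $\theta\le1/3$, or more generally if $|\nabla\psi|^2\le C(1+\psi)$, then $c_0>0$ for every gauge.*

*Proof.* By (3.4), $X^*$ has an invariant probability measure $\mu$ under $v^*$. As in [2, Theorem 3.2], the inequality $\partial_tw\le\widetilde{\mathcal L}_{v^*}w$ and Itô's formula show that $\int w(t,\cdot)\,d\mu$ is nonincreasing. Call its limit $c_0$. By Lemma 4.5 and bounded convergence, $w(t,\cdot)\to c_0$ locally uniformly.

(a) Positivity follows from Lemma 4.3. For the rate, sum the second estimate of Lemma 4.5 over the intervals $[t+j,t+j+1]$, $j\ge0$.

(b) If $\theta\le1/3$, then $2\theta\le1-\theta$. So (3.4), Lemma 3.1 and $G(s)\le s$ give $|\nabla\psi|^2\le C(1+\psi)$.

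Assume this bound, and let $H=(\psi^2+L^2)^{1/2}$ for $L>0$. Since $g$ is unbounded, there is $C_1>0$, independent of $L$, such that

$$\widetilde{\mathcal L}^uH\le\frac\psi H\big(D+C_0-g(\psi)\big)+\frac{C(1+\psi)}H\le D+\frac{C_1-5\psi}H .$$

Take $L=2C_1+t$ and $n=n_0Le^{-2C_1/L}$, so that $\nu=1/L+2C_1/L^2$. Let $V=Z+H-2L$, with $n_0$ so large that $V(0,\cdot)\ge0$. Where $V<0$, we have $Y\ge(2L-H)^++V$, and (4.2) gives

$$\partial_tV-\widetilde{\mathcal L}^uV-\nu V\ge\Big[\frac{(2L-H)^+}L+\frac{L+4\psi}H-2\Big]+\Big[\frac{\psi-C_1}H+\frac{2C_1(2L-H)^+}{L^2}\Big].$$

If $H\le2L$, the first bracket equals $\psi(4L-\psi)/(HL)\ge0$. If $H>2L$, it is nonnegative because $\psi\ge H/2$. The second bracket is clearly nonnegative when $\psi\ge C_1$. When $\psi<C_1$, we have $L\le H\le3L/2$, so it is at least $-C_1/L+C_1/L=0$.

Lemma 4.1 yields $Y\ge Z\ge2L-H\ge L-\psi$. Dividing by $n$ and letting $t\to\infty$ gives $c_0\ge1/n_0$. ∎

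**Remark 4.1.** The coefficient $\frac12$ in (1.1) cannot be lowered. Take $d=1$, $\sigma=1$, $\theta>0$, no control, and

$$\psi=(1+x^2)^{(1+\theta)/2}-1,\qquad b=-\psi',\qquad c=2+\tfrac12(\psi')^2-\tfrac12\psi''.$$

Then $X^*$ is a Brownian motion, so the VI started from $1$ tends to zero. Yet for $k<\frac12$, the function $c-k(\psi')^2$ grows like a positive power of $\psi$.

## 5. The multiplicative RVI algorithm

The RVI algorithm is

$$\partial_t\Phi=\mathcal G\Phi-\Phi(t,0)\,\Phi,\qquad\Phi(0,\cdot)=\Phi_0.$$

As in [2, Section 3.3], its solutions correspond to those of the VI through $\Phi=\overline\Phi/N$, where

$$N'=w(t,0)-\lambda_*N,\qquad N(0)=1,\qquad \log N(t)=\int_0^t\big(\Phi(s,0)-\lambda_*\big)\,ds. \tag{5.1}$$

**Theorem 5.1.** *Grant Assumptions 2.1, 3.1 and 3.2, with an arbitrary gauge, and let $\Phi_0\in\mathcal C$. Then*

$$\Big|\frac{\Phi(t,x)}{\Psi_*(x)}-\lambda_*\Big|\le C(1+\psi(x))\,\frac{e^{2C_0J(t)}}{\ell(\delta t)}.$$

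*On compact sets the right side is $O(t^{-1+\epsilon})$ for every $\epsilon>0$. It decays exponentially if $g$ is linear.*

*Proof.* Solving (5.1) gives

$$\lambda_*N(t)-w(t,0)=\big(\lambda_*-w(t,0)\big)e^{-\lambda_*t}+\lambda_*\int_0^te^{-\lambda_*(t-s)}\big(w(s,0)-w(t,0)\big)\,ds.$$

For $s\le t$ we have $\ell(\delta t)\le e^{(t-s)/2}\ell(\delta s)$. Hence Lemma 4.5 gives

$$|w(s,0)-w(t,0)|\le C(1+t-s)\,e^{(t-s)/2}/\ell(\delta t).$$

Since $\lambda_*\ge1$, we obtain

$$|\lambda_*N(t)-w(t,0)|\le C/\ell(\delta t). \tag{5.2}$$

The right side is $O(1/t)$, whereas $w(t,0)\ge\kappa e^{-2C_0J(t)}=t^{-o(1)}$. Therefore $N\ge\kappa e^{-2C_0J}$. Now write $\Phi/\Psi_*-\lambda_*=(w-\lambda_*N)/N$, and use (5.2) and Lemma 4.5. ∎

## 6. An example, and the integral test

Fix a subpolynomial gauge $g$ and $\theta\in(1/3,1)$. Our models have $\langle b,x\rangle\le0$ for large $|x|$, so they remain standard when $\theta$ is increased. We may therefore assume $\theta\le1/2$. Since $\theta>1/3$, we can choose $\alpha,\gamma,\eta$ with

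$$\frac{1+\theta}2<\alpha<2\theta,\qquad\gamma=1+\theta-\alpha,\qquad0<\eta<\min\Big\{\alpha-\gamma,\ \frac{2\theta-\alpha}2\Big\}. \tag{6.1}$$

Note that $\frac23<\alpha<1$ and $0<\gamma<\alpha$. Also $\eta+1-\alpha<\theta$, because $\alpha+\theta-1=(\alpha-\gamma)+(2\theta-\alpha)$.

### 6.1. Construction of the model

We work in $\mathbb R^2$ with $\sigma=I$, polar coordinates $(r,\omega)$, and unit vectors $e_r,e_\omega$. Let $\chi(r)$ be smooth and nondecreasing, positive for $r>0$, equal to $1$ for $r\ge1$, and vanishing to infinite order at $0$. Define

$$\xi=\omega+\log r,\qquad z=r^\gamma\sin\xi,\qquad S=\cos\xi\,\tanh z,\qquad\psi=\chi(r)\,r^\alpha e^{S/6}.$$

Then $\psi$ is smooth, nonnegative and inf-compact, and $\psi(0)=0$. We call $\{r\ge1,\ |z|\le1\}$ the *channel*. Put

$$A=r^\gamma\cos^2\xi\,\operatorname{sech}^2z,\qquad\nabla^\perp\psi=\langle\nabla\psi,e_\omega\rangle e_r-(\partial_r\psi)\,e_\omega.$$

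**Lemma 6.1.** *The origin is the only critical point of $\psi$. For $r\ge1$,*

$$\partial_r\psi\asymp r^{\alpha-1}(1+A)\le2r^\theta,\qquad|\langle\nabla\psi,e_\omega\rangle|\le\partial_r\psi,\qquad|\Delta\psi|\le Cr^{\gamma-1}\partial_r\psi, \tag{6.2}$$

$$\langle\nabla^\perp\psi,\nabla z\rangle=-\frac\psi{r^2}\Big(\alpha r^\gamma\cos\xi+\frac\gamma6\,z\sin\xi\,\tanh z\Big). \tag{6.3}$$

*Proof.* Since $r\nabla\xi=e_r+e_\omega$, for $r\ge1$ we have

$$r\nabla z=r^\gamma\cos\xi\,(e_r+e_\omega)+\gamma z\,e_r,\qquad \frac{r\nabla\psi}\psi=p_1(e_r+e_\omega)+p_2e_r,$$

where

$$p_1=\tfrac16(A-\sin\xi\,\tanh z),\qquad p_2=\alpha+\tfrac\gamma6\,z\cos\xi\,\operatorname{sech}^2z.$$

Here $|p_1|\le\frac16(1+A)\le p_1+p_2\le C(1+A)$, which gives the first two statements in (6.2). For $0<r<1$, the factor $\chi$ adds a nonnegative radial term, so $\partial_r\psi>0$ there too. The left side of (6.3) equals $\psi r^{-2}(p_1\gamma z-p_2r^\gamma\cos\xi)$, which simplifies as stated.

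For the Laplacian, we have $\Delta\psi/\psi=|\nabla\psi/\psi|^2+\frac16\Delta S$ and

$$\Delta S=\tanh z\,\Delta\cos\xi+\operatorname{sech}^2z\,\Big[2\langle\nabla\cos\xi,\nabla z\rangle+\cos\xi\,\big(\Delta z-2\tanh z\,|\nabla z|^2\big)\Big].$$

We use the bounds

$$A\le r^\gamma,\qquad|\nabla z|\le Cr^{\gamma-1},\qquad|\Delta z|\le Cr^{\gamma-2},\qquad\operatorname{sech}^2z\,|\nabla z|^2\le Cr^{-2}(1+r^\gamma A).$$

They give $|\Delta\psi|/\psi\le Cr^{\gamma-2}(1+A)$, which is the last statement in (6.2). ∎

For $r\ge1$, define

$$\beta_0=-C_2\,g(r^\alpha)\,r^{1-\alpha}e_r,\qquad\beta_1=-\frac{\psi^\eta+\frac12\Delta\psi}{\partial_r\psi}\,e_r+\frac S2\,\nabla^\perp\psi,$$

and extend both to locally Lipschitz fields on $\mathbb R^2$. Under $\beta_0$ the level of $\psi$ descends slowly. Under $\beta_1$ the state is pushed along level curves of $\psi$ towards the middle of the channel, where $\psi$ is steep.

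For $u\in\mathbb U=[0,1]$, let $\beta=(1-u)\beta_0+u\beta_1$ and $\widetilde{\mathcal L}^u=\frac12\Delta+\langle\beta,\nabla\rangle$. By (6.2) and $g(\psi)\le2g(r^\alpha)$, we can fix $C_2$ so large that

$$\widetilde{\mathcal L}^0\psi\le-g(\psi),\qquad\widetilde{\mathcal L}^1\psi=-\psi^\eta\qquad\text{for }r\ge1. \tag{6.4}$$

Given a Lipschitz function $\varpi:\mathbb R^2\to[0,1]$, the model is

$$b=\beta-\nabla\psi,\qquad c=\lambda+\tfrac12|\nabla\psi|^2-\widetilde{\mathcal L}^u\psi+u\,\varpi, \tag{6.5}$$

where the constant $\lambda$ is large enough that $c\ge1$.

**Lemma 6.2.** *The model (6.5) is standard with exponent $\theta$ and satisfies (1.1) with gauge $g$. Its eigenvalue is $\lambda_*=\lambda$, its unique normalized ground state is $\Psi_*=e^\psi$, and $D=u\varpi$. The ground state diffusion is exponentially ergodic under $v^*\equiv0$.*

*Proof.* By (6.2) and $\eta+1-\alpha<\theta$, the fields $\nabla\psi,\beta_0,\beta_1$ are $O(r^\theta)$, and $c=O(r^{2\theta})$. Since $\gamma<\alpha$, for large $r$ we have

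$$\langle\beta_1,e_r\rangle\le Cr^{\gamma-1}+\tfrac12\partial_r\psi\le\partial_r\psi.$$

Hence $\langle b,x\rangle\le0$ there. Inequality (1.1) follows from (6.4) and $\psi^\eta\ge g(\psi)-C$. It also shows that $\min_uc$ is inf-compact.

A direct calculation gives (3.2) with $e^\psi,\lambda,u\varpi$ in place of $\Psi_*,\lambda_*,D$. In particular, $\mathcal Ge^\psi=\lambda e^\psi$.

Suppose that $\mathcal G\varphi\le\lambda'\varphi$ a.e., with $\lambda'\le\lambda$ and $0<\varphi\in W^{2,2}_{\rm loc}$. For a minimizing selector $v$, the function $f=\varphi e^{-\psi}$ satisfies $\widetilde{\mathcal L}_vf\le(\lambda'-\lambda)f\le0$ a.e. By (6.4) and the weak minimum principle [7, Theorem 9.1], $f+\epsilon\psi$ attains its global minimum in $\overline B_1$ for every $\epsilon>0$. Letting $\epsilon\downarrow0$, so does $f$. The strong maximum principle [7, Theorem 9.6] makes $f$ constant, and then $\lambda'=\lambda$. This identifies $\lambda_*$ and $\Psi_*$.

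Finally, $\widetilde{\mathcal L}^0e^r\le-e^r$ for large $r$. This is the Foster–Lyapunov condition for exponential ergodicity [6]. ∎

### 6.2. An upper barrier

Let $q(x)=(1+|x|^2)^{\alpha/2}$, so that $q/2-1\le\psi\le2q$. For an integer $m\ge0$, let $v_m=\mathbb 1_{\{r\ge m\}}$. Nothing in this subsection depends on $\varpi$.

The next lemma is the central step. Although $\psi$ is a Lyapunov function under $v_m$, there is a function of at most the same growth whose drift is strictly positive everywhere.

**Lemma 6.3.** *For each $m$ there exist $h\in C^2(\mathbb R^2)$ and $\epsilon_m\in(0,1)$ such that*

$$|h|\le q/2,\qquad\widetilde{\mathcal L}_{v_m}h\ge4\epsilon_m\,q^\eta\quad\text{on }\mathbb R^2.$$

*Proof.* *Step 1: the channel.* On $\{r\ge1\}$, let $h_0=\psi-\psi^{1-\eta}-\psi z^4$. Consider points of the channel with $r$ large. There $\cos^2\xi\ge\frac12$, so $\partial_r\psi\asymp r^\theta$. By (6.4),

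$$\widetilde{\mathcal L}^1(\psi-\psi^{1-\eta})\ge\tfrac12\eta(1-\eta)\psi^{-1-\eta}|\nabla\psi|^2-\psi^\eta\ge\kappa r^{2\theta-\alpha-\eta}-Cr^\eta. \tag{6.6}$$

At these points the first term of $\beta_1$ is $O(r^{\eta-\theta}+r^{\gamma-1})=O(r^{\gamma-1})$. Using (6.3) for the second term, we get

$$z\,\widetilde{\mathcal L}^1z\le-\kappa r^{\theta-1}z^2+Cr^{2\gamma-2}|z|.$$

Each of $\psi r^{2\gamma-2}$, $\psi|\nabla z|^2$ and $|\nabla\psi||\nabla z|$ is $O(r^{2\theta-\alpha})$. Therefore

$$\begin{aligned}\widetilde{\mathcal L}^1(\psi z^4)&=z^4\widetilde{\mathcal L}^1\psi+4z^3\langle\nabla\psi,\nabla z\rangle+\psi\big(4z^3\widetilde{\mathcal L}^1z+6z^2|\nabla z|^2\big)\\&\le r^{2\theta-\alpha}\big(Cz^2-\kappa r^{\alpha-\gamma}z^4\big)\ \le\ Cr^{2\theta-\alpha-(\alpha-\gamma)}.\end{aligned}$$

Comparing with (6.6) and using (6.1), we find that $\widetilde{\mathcal L}^1h_0>0$ in the channel for large $r$.

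*Step 2: truncation.* We have $h_0\le\psi$, and $h_0<0$ where $|z|\ge1$. Thus, for $K$ large, the set $O=\{h_0>K\}$ lies in the part of the channel where $r>m+2$ and $\widetilde{\mathcal L}^1h_0>0$. This set is open, and it contains all distant points with $z=0$.

Let $F$ be smooth and convex, with $F=0$ on $(-\infty,K]$ and $0<F'\le1$ on $(K,\infty)$. Put $h_1=F(h_0)$, extended by zero to $B_1$. Then $0\le h_1\le\psi$ and $\widetilde{\mathcal L}_{v_m}h_1\ge0$ everywhere, with strict inequality on $O$.

*Step 3: strict positivity.* Choose an open disc $O'$ with closure in $O$. Choose a diffeomorphism $\Theta$ of $\mathbb R^2$ that maps the center of $O'$ to $0$ and is the identity outside a closed disc $B\supset O'\cup B_{m+1}$.

By Lemma 6.1, $\psi\circ\Theta$ has no critical point outside $O'$. Hence, for $k$ large, $h_2=e^{-k\psi\circ\Theta}$ satisfies $\inf_{B\setminus O'}\widetilde{\mathcal L}_{v_m}h_2>0$. By (6.4), $\widetilde{\mathcal L}_{v_m}h_2\ge0$ outside $B$.

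Set $h_3=K_1h_1+K_2h_2-\psi$. Taking first $K_2$ and then $K_1$ large gives $\widetilde{\mathcal L}_{v_m}h_3\ge1$ on $B$. Outside $B$ we have $\widetilde{\mathcal L}_{v_m}h_3\ge\psi^\eta$. Since $|h_3|\le Cq$, a small multiple of $h_3$ has the required properties. ∎

**Lemma 6.4.** *For each $m$ there are constants $C(m),\kappa(m)>0$ with the following property. Let $f$ be continuous, bounded above, and $C^{1,2}$ for $t>0$, and suppose that*

$$\partial_tf\le\min\{\widetilde{\mathcal L}^0f,\ \widetilde{\mathcal L}_{v_m}f\},\qquad f(0,\cdot)\le e^{-\psi}.$$

*Then $f(t,0)\le C(m)\,e^{-\kappa(m)J(t)}$.*

*Proof.* We have $|\widetilde{\mathcal L}^0q|\le Cg(q)$ and $|\nabla q|\le1$. Hence, for some $M>0$,

$$\widetilde{\mathcal L}^0e^{-G(q)}=e^{-G(q)}\Big[-\frac{\widetilde{\mathcal L}^0q}{g(q)}+\frac{1+g'(q)}{2g(q)^2}|\nabla q|^2\Big]\le Me^{-G(q)}.$$

Also $e^{-\psi}\le Ce^{-G(q)}$, because $G(s)=o(s)$. Lemma 4.1 gives $f\le Ce^{Mt-G(q)}$. Put $L(t)=\ell((M+1)t)$. Then $G(L(t))\ge(M+1)t$, and so

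$$f(t,x)\le Ce^{-t}\quad\text{when }q(x)\ge L(t). \tag{6.7}$$

In the region $\{q(x)\le L(t)\}$, define

$$Q(t,x)=P(t)\Big(1-\frac{h(x)}{L(t)}\Big),\qquad P(t)=\exp\Big(-\frac{\epsilon_m}{M+1}\,J\big((M+1)t\big)\Big).$$

There $P/2\le Q\le3P/2$, and $P'=-\epsilon_mP/L$. Using Lemma 6.3 and $q/L\le(q/L)^\eta$, we obtain

$$\frac LP\big(\partial_tQ-\widetilde{\mathcal L}_{v_m}Q\big)=-\epsilon_m\Big(1-\frac hL\Big)+\frac{hL'}L+\widetilde{\mathcal L}_{v_m}h\ \ge\ q^\eta\Big(\frac{5\epsilon_m}2-\frac{M+1}2\,\frac{g(L)}{L^\eta}\Big).$$

Since $g$ is subpolynomial, this is nonnegative for all $t$ beyond some $t_0$.

We have $P(t)\ge e^{-t}$, so (6.7) gives $f\le CQ$ on the lateral boundary $\{q=L(t)\}$. The bound $f\le Ce^{Mt}$ gives the same inequality at $t=t_0$, and also covers $t\le t_0$. By the parabolic maximum principle, $f\le CQ$ throughout the region for $t\ge t_0$. Evaluate at $x=0$. ∎

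### 6.3. Sharpness

**Theorem 6.1.** *Let $\theta\in(1/3,1)$ and let $g$ be a subpolynomial gauge. The models (6.5), all of which have the properties in Lemma 6.2, satisfy the following.*

*(a) If $\varpi=0$ and $\Phi_0=1$, then $\overline\Phi(t,0)\le Ce^{-\kappa J(t)}$.*

*(b) If $\varpi=0$, $\Phi_0=1$ and (1.2) holds, then $\overline\Phi(t,0)-c_0\ge\kappa\big(J(\infty)-J(Ct)\big)$ for large $t$.*

*(c) If (1.2) fails, there is a strictly positive $\varpi$ for which $\overline\Phi(t,\cdot)\to0$ locally uniformly, whenever $\Phi_0\in\mathcal C$ and $\Phi_0/\Psi_*$ vanishes at infinity. In this model, $u=0$ is the only minimizer in (3.1) at every point.*

*Proof.* (a) By (4.1), Lemma 6.4 applies to $f=w$ with $m=0$.

(b) We keep the notation of Lemma 6.4, with $m=0$ and $f=w$. Here $P(\infty)>0$ and $w(t,0)\to c_0>0$. For $T$ large, let

$$R=w-\frac{w(T,0)}{P(T)}\,Q\qquad\text{on }\{t\ge T,\ q\le L(t)\}.$$

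Then $\partial_tR\le\widetilde{\mathcal L}^1R$, and $R\le0$ on the lateral boundary by (6.7). By Lemma 4.5,

$$R(T,\cdot)\le1\wedge(Cq/T)\le C(q/T)^\eta.$$

Itô's formula under $u\equiv1$, stopped at the lateral boundary, gives

$$R(T+s,0)\le CT^{-\eta}\,\mathbb E_0\big[q(X^*_s)^\eta\big].$$

By (6.4), $\widetilde{\mathcal L}^1\psi\le C-\kappa q^\eta$, so Dynkin's formula shows that $\liminf_{s\to\infty}\mathbb E_0[q(X_s^*)^\eta]<\infty$. Since $Q(t,0)\to P(\infty)$, we conclude that

$$w(T,0)-c_0\ge w(T,0)\Big(1-\frac{P(\infty)}{P(T)}\Big)-CT^{-\eta}\ge\kappa\big(J(\infty)-J((M+1)T)\big)-CT^{-\eta}.$$

For a subpolynomial gauge, $\ell(t)=t^{1+o(1)}$, and so $J(\infty)-J(t)\ge t/\ell(2t)=t^{-o(1)}$. The term $CT^{-\eta}$ is therefore negligible.

(c) Since $J(\infty)=\infty$, there are increasing times $t_m\ge m$, $m\ge1$, with $C(m)e^{-\kappa(m)J(t_m)}\le1/m$. Choose a Lipschitz $\varpi:\mathbb R^2\to(0,1]$ with $\varpi\le1/t_m$ on $\{r\ge m\}$ for every $m\ge1$. Then $D=u\varpi$ vanishes only at $u=0$.

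Given $\epsilon>0$, there is $C_\epsilon>0$ with $w(0,\cdot)\le\epsilon+C_\epsilon e^{-\psi}$. Because $v_m\varpi\le1/t_m$, the function $f=(e^{-t/t_m}w-\epsilon)/C_\epsilon$ satisfies the hypotheses of Lemma 6.4. Hence

$$w(t_m,0)\le e\,(\epsilon+C_\epsilon/m).$$

Letting $m\to\infty$ and then $\epsilon\downarrow0$ shows that the limit $c_0$ in Theorem 4.1 is zero. ∎

We can now state our main result.

**Theorem 6.2 (Integral test).** *Let $\theta\in(0,1)$ and let $g$ be a subpolynomial gauge. The following are equivalent.*

*(i) In every standard model with exponent $\theta$, of any dimension, that satisfies (1.1) with gauge $g$, the VI converges to a positive multiple of $\Psi_*$ from every $\Phi_0\in\mathcal C$.*

*(ii) Either $\theta\le1/3$ or $\displaystyle\int_1^\infty\frac{ds}{s\,g(s)}<\infty$.*

*Proof.* Theorem 4.1 shows that (ii) implies (i). If (ii) fails, Theorem 6.1(c) contradicts (i). ∎

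Parts (a) and (b) of Theorem 6.1 match the general bounds in Lemma 4.3 and Theorem 4.1(a). For instance, if $g(s)\sim(\log s)^p$, then $\ell(t)\sim t(\log t)^p$. For $\theta>1/3$, the worst possible behavior of the VI, attained with $\varpi=0$ and $\Phi_0=1$, is then as follows.

| Gauge | Behavior as $t\to\infty$ |
|---|---|
| $0<p<1$ | $-\log\overline\Phi(t,0)\asymp(\log t)^{1-p}$ |
| $p=1$ | $-\log\overline\Phi(t,0)\asymp\log\log t$ |
| $p>1$ | $\overline\Phi(t,0)-c_0\asymp(\log t)^{1-p}$, with $c_0>0$ |

The same model shows that the exponent in Theorem 5.1 is optimal.

**Corollary 6.1.** *In the setting of Theorem 6.1(a), there is no $\epsilon>0$ for which $\Phi(t,0)-\lambda_*=O(t^{-1-\epsilon})$.*

*Proof.* Otherwise, by (5.1) and (5.2), $\overline\Phi(t,0)$ would converge to a positive limit at a polynomial rate. If (1.2) fails, this contradicts Theorem 6.1(a). If (1.2) holds, it contradicts Theorem 6.1(b), since $J(\infty)-J(t)=t^{-o(1)}$. ∎

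## 7. Conclusion and Future Directions

The linear growth required in [9] can be replaced by the integral condition (1.2) for the VI, and by any unbounded growth for the RVI. Among subpolynomial gauges, (1.2) is needed for the VI exactly when $\theta>1/3$. The obstruction comes from the control. With a single action, $\int w\,d\mu$ is conserved, and the limit is positive for every gauge.

Three questions are left open: whether (1.2) is needed in dimension one, what the optimal rates are for $\theta\le1/3$, and whether the test extends to initial conditions that are not bounded away from zero.
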